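# One Dimension Too Many: Sharp limits for Fantope projection and selection and for penalized sparse PCA

Claude

*Autonomous unpublished manuscript*

## Abstract

Fantope projection and selection (FPS) estimates an $s$-sparse, $d$-dimensional principal subspace with error $O(\varepsilon)$, where $\varepsilon=s\lambda/\delta$, $\delta$ is the eigengap, and the tuning parameter $\lambda$ is at least twice the entrywise error of the input matrix. This guarantee supposes that $d$ is known. For small $\varepsilon$, $s\ge4d$ and sufficiently many variables, we determine how much of the subspace is missed when the working dimension $k$ is too large. One superfluous dimension makes the worst-case error of FPS of exact order $\varepsilon^{1/4}$, even without noise. For Gaussian samples with standard tuning, the order is $(s^2\log p/n)^{1/8}$.

No change of penalty restores the original rate under worst-case entrywise noise. If $d\in\{k-1,k\}$, $2\le k\le\min(s/4,1/\varepsilon)$ and the spectrum lies in $[0,4\delta]$, the best error attainable by any fixed penalty on the Fantope, convex or not, is of exact order $\varepsilon^{3/5}$. The obstruction is the holonomy of the sphere. In contrast, a polynomial-time rule that is given $\varepsilon$ and compares FPS solutions across dimensions has error $O(\varepsilon)$.

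## 1 Introduction

Users of principal components analysis (PCA) seldom know how many components are meaningful, and a common precaution is to compute a few more than necessary. For ordinary PCA this is harmless, because the estimated subspaces are nested. Sparse PCA methods that fit all components at once need not have this property. Their components share one penalty, so a superfluous component can distort the others.

The best understood method of this kind is *Fantope projection and selection* (FPS), due to Vu, Cho, Lei and Rohe [1]. Suppose that a symmetric matrix $\Sigma$ has a gap $\delta$ after its $d$th eigenvalue and that its principal projection $\Pi$ involves only $s$ variables. They proved that FPS, run with dimension $d$ and a tuning parameter $\lambda$ above the entrywise noise, has Frobenius error at most $4\varepsilon$, where $\varepsilon=s\lambda/\delta$. Nothing is assumed about the remaining eigenvectors. They also named the choice of dimension and the use of other penalties as directions for further work.

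In this paper we show how far their theorem extends in these two directions. We run the method with a working dimension $k$. When $k>d$, we ask only that the estimate approximately *contain* the true subspace, and we do not score the extra components. Our results hold for small $\varepsilon$, and the lower bounds need $s\ge4d$ and enough variables.

1. If $k\le d$, FPS stays inside the true subspace up to error $O(\varepsilon)$. If $k=d+r$ with $1\le r\le cd/\varepsilon$, its worst-case error has exact order $(r\min(r,d)\,\varepsilon)^{1/4}$ (Section 3.1).
2. The same order holds for Gaussian samples with standard tuning. One extra dimension thus turns $n^{-1/2}$ into $n^{-1/8}$ (Section 3.2).
3. Let $d\in\{k-1,k\}$ with $2\le k\le\min(s/4,1/\varepsilon)$, and let the spectrum lie in $[0,4\delta]$. Under worst-case entrywise noise, *every* fixed penalty has error at least of order $\varepsilon^{3/5}$, and some penalty attains this order (Section 3.3).
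4. Given $\varepsilon$, a comparison of FPS solutions across dimensions attains error $O(\varepsilon)$ for every $d\le k$ (Section 4).

The loss in item 3 is therefore neither statistical nor computational. It comes from defining the estimate by a single penalized variance maximization. All proofs are in Appendix A.

**Related work** FPS extends the relaxation of d'Aspremont et al. [2]. Later work obtained support recovery [4], minimax rates after a nonconvex refinement [5], and oracle properties with other penalties [6]. These results, like the minimax theory in [3], assume a gap and a sparse subspace at the working dimension. Ma [7] discusses a data-driven dimension in the spiked model, where the slowdown of FPS does not occur (Theorem 3.1(c)).

Three works are closest to our question. Lei and Vu [4] prove, with no gap assumption, that constrained FPS explains nearly as much variance as its population version. Our example shows that the population solution can itself miss $\Pi$. Kumar et al. [8] recover one vector from a sparse leading eigenspace by a truncated power method, which corresponds to $k=1\le d$. Szwagier and Pennec [9] illustrate that subspace optimizers of different dimensions need not be nested. We know of no earlier sharp rate for FPS with $k>d$.

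Lower bounds for families of penalties are known in regression, for separable penalties [10] and for convex ones [11]. Ours needs neither property. The upper bounds use the curvature and decomposability arguments of [1]. Section 3.3 adapts the relation between length and enclosed area from sub-Riemannian geometry [12], and Section 4 is an instance of Lepski's method [13].

**Notation** We write $\langle A,B\rangle=\operatorname{tr}(A^TB)$, $\|A\|_F$ for the Frobenius norm, and $\|\cdot\|$ for the operator or Euclidean norm. The norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise. The coordinate projection onto an index set $J$ is $P_J$, and $\Pi^\perp=I-\Pi$. The *flat vector* on $J$ is $\mathbf 1_J/\sqrt{|J|}$. The letters $c,C$ denote positive absolute constants that may change between occurrences, and $\asymp$ means equality up to such constants.

## 2 Sparse subspace estimation with a working dimension

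Let $\mathcal F^k=\{X:0\preceq X\preceq I,\ \operatorname{tr}X=k\}$ be the Fantope in dimension $p$. Given a symmetric input $S$, the FPS estimator $\widehat X_k$ is any solution of

$$
\text{maximize }\ \langle S,X\rangle-\lambda\|X\|_1\quad\text{subject to }\ X\in\mathcal F^k. \tag{1}
$$

More generally, a *penalty* is any function $\mathcal P:\mathcal F^k\to(-\infty,\infty]$, not identically infinite, such that

$$
\text{maximize }\ \langle S,X\rangle-\mathcal P(X)\quad\text{subject to }\ X\in\mathcal F^k \tag{2}
$$

has a solution for every symmetric $S$. A *penalized estimator* assigns a solution to each $S$. The penalty may depend on $p,s,k,\lambda$, but not on $S$.

Infinite values allow arbitrary constraints. So (2) includes the estimators of [3, 6]. It also includes penalized maximization of $\operatorname{tr}(V^TSV)$ over orthonormal frames $V$, by minimizing the penalty over frames with $VV^T=X$.

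**Measuring the error** Let $\Pi$ be a rank-$d$ projection and $X\in\mathcal F^k$. Define

$$
L(X)=\|(I-X)\Pi\|_F,\qquad \ell(X)=\min(k,d)-\langle X,\Pi\rangle .
$$

For $k\ge d$ our loss is $L$, the part of $\Pi$ that $X$ fails to reproduce. If $X$ is a projection, $L$ is the $\sin\Theta$ distance from the true subspace to the range of $X$. In general,

$$
L(X)^2\le \ell(X)=\operatorname{tr}\Pi(I-X)\le\sqrt d\,L(X)\qquad(k\ge d). \tag{3}
$$

For $k\le d$, the quantity $\ell(X)=\langle X,\Pi^\perp\rangle$ is the mass of $X$ outside the true subspace.

## 3 Theory

We use the framework of [1], with a factor of two in the noise condition.

**Assumption 1** (Gap). *$\Sigma$ is symmetric and $\lambda_d(\Sigma)-\lambda_{d+1}(\Sigma)\ge\delta>0$.*

**Assumption 2** (Sparsity). *The projection $\Pi$ onto the $d$ leading eigenvectors of $\Sigma$ has at most $s$ nonzero rows.*

**Assumption 3** (Noise). *$W=S-\Sigma$ is symmetric and $\|W\|_\infty\le\lambda/2$, where $\lambda>0$.*

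Put $\varepsilon=s\lambda/\delta$. Let $\mathcal C_d$ be the class of matrices $0\preceq\Sigma\preceq4I$ that satisfy Assumptions 1 and 2 with $\delta=1$. In statements about $\mathcal C_d$ we have $\varepsilon=s\lambda$. Other values of $\delta$ follow by scaling.

### 3.1 Deterministic error of FPS

**Theorem 3.1** (Upper bound). *Under Assumptions 1–3, every solution of (1) satisfies the following.*

*(a) If $k\le d$, then $\ell(\widehat X_k)\le9\varepsilon^2$.*

*(b) If $k=d+r$ with $r\ge1$, and $\varepsilon\le1/1200$, then*

$$
L(\widehat X_k)^2\le\ell(\widehat X_k)\le18\sqrt{r\min(r,d)\,\varepsilon}.
$$

*(c) If in (b) also $\Sigma_{JJ^c}=0$, where $J$ indexes the nonzero rows of $\Pi$, then $\ell(\widehat X_k)\le9\varepsilon^2$.*

As in [1], only the gap enters the bound, and the solution may have any rank. Part (c) covers the spiked model. For general matrices, part (b) cannot be improved.

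**Theorem 3.2** (Lower bound). *There are absolute constants $c,c',C>0$ with the following property. Let $k=d+r$ with $r\ge1$, and suppose that*

$$
s\ge4d,\qquad \varepsilon\le c,\qquad r\varepsilon\le cd,\qquad p\ge Csr\varepsilon^{-3/2}. \tag{4}
$$

*Then there is $\Sigma\in\mathcal C_d$ such that, for every symmetric $W$ with*

$$
|W_{ij}|\le\tfrac{\lambda}{8}\sqrt{\Sigma_{ii}\Sigma_{jj}}\quad\text{for all }i,j, \tag{5}
$$

*every solution of (1) satisfies*

$$
L(\widehat X_k)\ge c'\big(r\min(r,d)\,\varepsilon\big)^{1/4}.
$$

*If $r=1$, the same bound holds for the projection onto any $k$ leading eigenvectors of $\widehat X_k$.*

The choice $W=0$ is allowed, so the error is a bias. When $r$ is of order $d/\varepsilon$, the lower bound is of order $\sqrt d$, and FPS misses a constant fraction of the subspace.

In the example, the superfluous trace spreads over many blocks of irrelevant variables. These blocks are weakly correlated with a direction $u$ that shares its support with a true eigenvector $v$. Although $u$ is orthogonal to $v$, its sign vector is not. Tilting $v$ toward the blocks therefore lowers the penalty to first order, while the explained variance falls only to second order.

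### 3.2 Statistical properties

Gaussian sampling error satisfies (5), so both bounds carry over to the sample covariance.

**Corollary 3.1.** *Let $S=n^{-1}\sum_{i=1}^nY_iY_i^T$ for i.i.d. $Y_i\sim\mathcal N(0,\Sigma)$. Let $\lambda=C_0\sqrt{\log p/n}$ for a sufficiently large absolute constant $C_0$, let $k=d+r$ with $r\geq1$, and assume (4). Put*

$$
\rho_n=\big(r\min(r,d)\big)^{1/4}\Big(\frac{s^2\log p}{n}\Big)^{1/8}.
$$

*For every $\Sigma\in\mathcal C_d$ we have $L(\widehat X_k)\le C\rho_n$, and for some $\Sigma\in\mathcal C_d$ we have $L(\widehat X_k)\ge c\rho_n$. Each statement holds with probability at least $1-2/p^2$.*

With $k=d$, the same data and tuning give error $O((s^2\log p/n)^{1/2})$.

### 3.3 Arbitrary penalties

We next ask whether a better penalty can tolerate one extra dimension. For an estimator $\widehat X$ with values in $\mathcal F^k$, define

$$
R_k(\widehat X)=\max_{d\in\{k-1,k\}}\ \sup_{\Sigma\in\mathcal C_d}\ \sup_{\|W\|_\infty\le\lambda/2}L\big(\widehat X(\Sigma+W)\big),
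$$

where $W$ is symmetric and $L$ refers to the $d$-dimensional principal projection of $\Sigma$.

**Theorem 3.3** (Lower bound for all penalties). *Suppose that $2\le k\le\min(s/4,1/\varepsilon)$ and $p\ge Cs\varepsilon^{-4/5}$. Then every penalized estimator satisfies*

$$
R_k(\widehat X)\ge c\,\varepsilon^{3/5}.
$$

The proof follows the optimal value $F(\Sigma)$ of (2). If the estimator always captures a sparse leading eigenvector $v$ with error $\eta$, then $F$ changes at rate $O(\eta)$ as $v$ moves and the other eigenvectors follow by parallel transport. A closed loop of sparse vectors $v$ rotates those other eigenvectors. Loops of total length $O(N^{3/4})$ spread the $k$th eigenvector over about $Ns$ variables.

The estimator must therefore accept components spread this widely, up to $N\asymp\eta^{-4/3}$. Such a component transmits noise of size $\varepsilon\sqrt N$ to $v$. The requirement $\eta\ge c\,\varepsilon\eta^{-2/3}$ gives the exponent, and this exponent is exact.

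**Theorem 3.4** (An optimal penalty). *Suppose that $2\le k\le s\le p/2$ and $\varepsilon\le c$. There is a penalty for which every penalized estimator satisfies*

$$
R_k(\widehat X)\le C\varepsilon^{3/5}.
$$

*The penalty can be chosen convex, or chosen so that all solutions are projections.*

This penalty charges a subspace for the cheapest route to it from a sparse subspace, where each step inserts a new sparse $(k-1)$-dimensional part. We do not claim that it can be computed efficiently.

## 4 An adaptive algorithm

By Theorem 3.1(a), the FPS solutions of dimension at most $d$ are nearly contained in $\widehat X_d$. This property can be checked from the data.

---
**Algorithm 1** FPS with a containment check

**Require:** $S=S^T$, $k<p$, $\lambda>0$, $\varepsilon>0$

1. Compute $\widehat X_1,\dots,\widehat X_k$ from (1).
2. Let $\hat\jmath$ be the largest $j\le k$ such that $\langle\widehat X_i,I-\widehat X_j\rangle\le36\varepsilon^2$ for all $i\le j$. If there is none, set $\hat\jmath=1$.
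3. **Return** the projection $\widehat\Pi$ onto $k$ leading eigenvectors of $\widehat X_{\hat\jmath}$.

---

**Theorem 4.1.** *Under Assumptions 1–3 with any $d\le k$ and $\varepsilon=s\lambda/\delta\le1/9$, Algorithm 1 satisfies $L(\widehat\Pi)\le13\varepsilon$.*

**Corollary 4.1** (Three rates). *If $2\le k\le\min(s/4,1/\varepsilon)$, $\varepsilon\le c$ and $p\ge Cs\varepsilon^{-3/2}$, then*

$$
R_k(\widehat X_k)\asymp\varepsilon^{1/4},\qquad
\inf_{\text{penalized }\widehat X}R_k(\widehat X)\asymp\varepsilon^{3/5},\qquad
\inf_{\text{all }\widehat X}R_k(\widehat X)\asymp\varepsilon .
$$

## 5 Discussion

The freedom that [1] allows in the trailing eigenvectors is harmless for $k\le d$ and costly from $k=d+1$ onward. A different penalty recovers part of the loss, and a comparison across dimensions recovers all of it.

Several questions remain. Theorem 3.3 uses a structured perturbation $W$, and we do not know whether some penalty attains the usual rate for Gaussian samples. That theorem also concerns the maximizer of a fixed problem, so it does not cover data-dependent penalties or post-processing. It would be useful to find the best exponent for a tractable penalty, and to extend Theorem 3.4 to several extra dimensions. Finally, our bounds describe worst cases, and their constants have not been optimized.

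## A Appendix

### Proof of Theorem 3.1

Write $X=\widehat X_k$, $\ell=\ell(X)$ and $\lambda_j=\lambda_j(\Sigma)$. Let $J$ index the nonzero rows of $\Pi$, and let $T=J^c$.

*(a)* Assume $\ell>0$. Put

$$
K=\frac{\ell}{d-k+\ell}(\Pi-\Pi X\Pi),\qquad X'=\Pi X\Pi+K .
$$

Then $0\preceq K\preceq\Pi$, $\operatorname{tr}K=\ell$, and $X'\in\mathcal F^k$ is supported on $J\times J$. Moreover,

$$
\langle\Sigma,X'-X\rangle\ge\delta\ell,\qquad \|X-X'\|_F^2\le\|K\|_F^2+2\|X\Pi^\perp\|_F^2\le3\ell .
$$

Outside $J\times J$ the penalty dominates the noise. Optimality of $X$ therefore gives

$$
\delta\ell\le\langle W,X-X'\rangle+\lambda(\|X'\|_1-\|X\|_1)\le\tfrac32\lambda\|(X-X')_{JJ}\|_1\le\tfrac32s\lambda\sqrt{3\ell}.
$$

Hence $\ell\le27\varepsilon^2/4$.

*(b)* There is a symmetric subgradient $Z$ of $\|\cdot\|_1$ at $X$ such that $X$ maximizes $\langle M,\cdot\rangle$ over $\mathcal F^k$, where $M=\Sigma+E$ and $E=W-\lambda Z$. By Assumption 3,

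$$
|E_{ij}|\le\tfrac32\lambda,\qquad E_{ij}X_{ij}\le-\tfrac\lambda2|X_{ij}|. \tag{6}
$$

Let $\theta=\lambda_k(M)$. The matrix $X$ acts as the identity on eigenspaces of $M$ above $\theta$, and as zero on those below $\theta$. Thus

$$
(M-\theta I)X\succeq0,\qquad (M-\theta I)(I-X)\preceq0. \tag{7}
$$

Set $Q=P_J-\Pi$, $b=\langle X,\Pi^\perp\rangle=r+\ell\ge1$, $A=\lambda\|X_{TT}\|_1$ and $g=\lambda_d-\theta$. For every projection $R\preceq P_J$,

$$
\lambda\|P_TXR\|_1\le\sqrt{s\lambda A\,\langle X,R\rangle}. \tag{8}
$$

To see this, let $\Xi$ be the sign matrix of $P_TXR$. It has at most $s$ nonzero columns, each supported on $T$, so $\operatorname{tr}(\Xi^TX\Xi)\le s\|X_{TT}\|_1$. Now apply Cauchy–Schwarz to $\|P_TXR\|_1=\langle X^{1/2}\Xi,X^{1/2}R\rangle$.

Pair the first inequality of (7) with $\Pi^\perp=P_T+Q$. By (6), (8) and $\|XQ\|_F^2\le b$,

$$
\begin{aligned}
0&\le(\lambda_{d+1}-\theta)b+\langle E,XP_T\rangle+\langle E,P_JXQ\rangle+\langle E,P_TXQ\rangle\\
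&\le(g-\delta)b-\tfrac12A+\tfrac32s\lambda\sqrt b+\tfrac32\sqrt{s\lambda Ab}\\
&\le\big(g-\delta+\tfrac{15}4s\lambda\big)b-\tfrac14A .
\end{aligned}
$$

Since $\frac{15}{4}s\lambda\le\delta/2$, we conclude that

$$
g\ge\delta/2,\qquad A\le4gb. \tag{9}
$$

Next pair the second inequality of (7) with $\Pi$:

$$
g\ell\le\langle E,(X-I)\Pi\rangle\le\tfrac32s\lambda\sqrt\ell+\langle E,P_TX\Pi\rangle. \tag{10}
$$

By (8), the last term is at most $\frac32\sqrt{s\lambda Ad}$. It also equals $\langle E,P_TXP_J\rangle-\langle E,P_TXQ\rangle$, which is at most $\frac32\sqrt{s\lambda Ab}$ by (6) and (8). Dividing (10) by $g$ and using (9) gives $\ell\le3\varepsilon\sqrt\ell+3\sqrt{2\varepsilon b\min(b,d)}$. Hence

$$
\ell\le9\varepsilon^2+\sqrt{72\,\varepsilon\, b\min(b,d)} .
$$

The right side is at most $9\varepsilon^2+(r+\ell)/4$, so $\ell\le r$ and $b\le2r$. Substituting $b\le2r$ proves (b).

*(c)* Setting $X_{JT}$ and $X_{TJ}$ to zero preserves feasibility. It strictly increases the objective unless these blocks already vanish. So the last term of (10) is zero, and (9) gives $\ell\le9\varepsilon^2$. ∎

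### Proof of Theorem 3.2

*Step 1: construction.* Let

$$
t=\min(r,d),\qquad q=\lfloor s/(4t)\rfloor,\qquad m=\lceil1/\lambda\rceil,\qquad \alpha=\lambda m\in[1,1+\lambda].
$$

For a power of two $N$, put

$$
\kappa=\sqrt{(2r-t)/N},\qquad\zeta=\lambda\sqrt{qmN}.
$$

The ratio $\zeta/\kappa$ is proportional to $N$ and is at most $1$ when $N=1$. Choose $N$ so that $\kappa/2<\zeta\le\kappa$. Since $\kappa^2\zeta^2=(2r-t)\alpha\lambda q$,

$$
\frac{r\varepsilon}{8t}\le\kappa^4\le\frac{4r\varepsilon}{t},\qquad \lambda\le\frac{\kappa^4}{r},\qquad\frac1N\le\frac{\kappa^2}{r}. \tag{11}
$$

By taking $c$ small in (4), we may assume that $\kappa$ is below any fixed absolute constant. Also $N\ge t$.

Choose the following objects with disjoint supports:

- flat vectors $f_a,f_a'$ for $a\le t$, each on $q$ coordinates;
- a coordinate projection $D$ of rank $d-t$;
- flat vectors $g_1,\dots,g_N$, each on $m$ coordinates.

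Let $J$ be the union of the supports in the first two items, so $|J|\le s$. Let $T$ be the union in the third. There is room for them because $Nm\le Csr\varepsilon^{-3/2}$. With $H$ an $N\times N$ Hadamard matrix, define the orthonormal vectors

$$
u_a=\frac{3f_a+4f_a'}5,\qquad v_a=\frac{4f_a-3f_a'}5,\qquad w_a=\frac1{\sqrt N}\sum_bH_{ab}g_b\qquad(a\le t).
$$

Put $\Pi=D+\sum_av_av_a^T$, $U=\sum_au_au_a^T$, $G=\sum_bg_bg_b^T$, and

$$
\Sigma=4\Pi+(1-\kappa^2)U+\Big(1+\alpha-\frac tN\Big)G+\Big(\kappa+\frac75\zeta\Big)\sum_a(u_aw_a^T+w_au_a^T).
$$

For small $\kappa$, the eigenvalues of $\Sigma$ on the range of $\Pi^\perp$ lie in $[0,3]$. Thus $\Sigma\in\mathcal C_d$, with principal projection $\Pi$.

The diagonal of $\Sigma$ is at most $4$ on $J$, at most $4/m$ on $T$, and zero elsewhere. So (5) bounds $|W_{ij}|$ by $\lambda/2$ on $J\times J$, by $\kappa^2\lambda$ on $J\times T$, and by $\lambda/m$ on $T\times T$. Outside $(J\cup T)^2$, $W$ vanishes.

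*Step 2: an upper bound on the objective.* Let $\Phi$ be the objective in (1). For $X\in\mathcal F^k$, write $\ell=\ell(X)$ and

$$
\mu=\langle U,X\rangle,\quad\tau=\langle G,X\rangle,\quad\Omega=\frac{\|X_{TT}\|_1}m,\quad x_u=\sum_au_a^TXw_a,\quad x_v=\sum_av_a^TXw_a .
$$

Then $\mu\le t$, $\tau\le\Omega$ and $w_a^TXw_a\le\Omega/N$. By Cauchy–Schwarz and $v_a^TXw_a=-w_a^T(I-X)v_a$,

$$
|x_u|\le\sqrt{\mu t\Omega/N},\qquad|x_v|\le\sqrt t\,L(X)\le\sqrt{t\ell}. \tag{12}
$$

Since $f_a+f_a'=\frac75u_a+\frac15v_a$, we also have

$$
\lambda\|X_{JT}\|_1\ge\zeta\sum_a(f_a+f_a')^TXw_a=\zeta\big(\tfrac75x_u+\tfrac15x_v\big). \tag{13}
$$

Define

$$
A=r+\ell-\mu-\tau,\qquad B=\kappa^2\mu+t\Omega/N-2\kappa|x_u|.
$$

The trace constraint gives $A\ge0$, and (12) gives $B\ge(\kappa\sqrt\mu-\sqrt{t\Omega/N})^2$.

Noise and penalty together contribute at most $-2(1-\kappa^2)\lambda\|X_{JT}\|_1-(\alpha-\lambda)\Omega$ to $\Phi(X)$. Adding $\langle\Sigma,X\rangle$ and using (13),

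$$
\Phi(X)\le4d+r-3\ell-A-B-\Big(\alpha-\frac tN\Big)(\Omega-\tau)+\tfrac25\zeta|x_v|+\lambda\Omega+3\kappa^3|x_u| .
$$

We have $2\kappa|x_u|\le\kappa^2t+t\Omega/N$ and $\Omega\le r+\ell+(\Omega-\tau)$. With (11), the last two terms are therefore at most $4t\kappa^4+3\kappa^4(\ell+\Omega-\tau)$. For small $\kappa$,

$$
\Phi(X)\le4d+r-2\ell-A-B-\tfrac12(\Omega-\tau)+\tfrac25\zeta|x_v|+4t\kappa^4. \tag{14}
$$

*Step 3: a tilted feasible point.* Let $y=\zeta/50$ and $z=\kappa/2-2y^2/\kappa$. Let $M_a$ vanish on the orthogonal complement of $v_a,u_a,w_a$ and have the matrix

$$
\begin{pmatrix}1-2y^2&0&-y\\0&\frac12+2y^2&z\\-y&z&\kappa^2/2\end{pmatrix}
$$

in the basis $(v_a,u_a,w_a)$. By Schur complements, $0\preceq M_a\preceq I$, because

$$
\frac{y^2}{1-2y^2}+\frac{z^2}{\frac12+2y^2}\le2y^2+2z^2\le\frac{\kappa^2}2,\qquad\frac12+\frac{z^2}{\frac12-2y^2}\le1-\frac{\kappa^2}2 .
$$

Set

$$
X^\circ=D+\sum_aM_a+\frac{\kappa^2}2\Big(G-\sum_aw_aw_a^T\Big).
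$$

Its trace is $d+t/2+N\kappa^2/2=k$, so $X^\circ\in\mathcal F^k$. Its $T\times T$ block is $\kappa^2G/2$. At this point,

$$
\ell=2ty^2,\quad\mu=t(\tfrac12+2y^2),\quad\tau=\Omega=r-\tfrac t2,\quad x_u=tz,\quad x_v=-ty .
$$

Equality holds in (13), because $zu_a-yv_a$ has nonnegative entries. Direct substitution gives

$$
\langle\Sigma,X^\circ\rangle-2\lambda\|X^\circ_{JT}\|_1-\lambda\|X^\circ_{TT}\|_1=4d+r+t\big(\tfrac25\zeta y-10y^2-2\kappa^2y^2\big).
$$

The remaining penalty is $\lambda\|X^\circ_{JJ}\|_1\le\lambda(d+3qt)\le\varepsilon\le8t\kappa^4$. The bounds on $W$ give $|\langle W,X^\circ\rangle|\le Ct\kappa^4$. Therefore

$$
\Phi(X^\circ)\ge4d+r+t\zeta^2/250-Ct\kappa^4 .
$$

Now let $X$ be any solution. Comparison with (14) yields, for small $\kappa$,

$$
\tfrac25\zeta|x_v|\ge\frac{t\zeta^2}{300}+2\ell+A+B+\tfrac12(\Omega-\tau). \tag{15}
$$

Thus $|x_v|\ge t\zeta/120$. By (12) and (11), $L(X)\ge\sqrt t\,\zeta/120\ge c'(rt\varepsilon)^{1/4}$.

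*Step 4: rounding when $r=1$.* Here $t=1$ and $\kappa^2=1/N$. From (12) and (15),

$$
\sqrt\ell\le\kappa/5,\qquad A+B+\tfrac12(\Omega-\tau)\le\tfrac25\zeta\sqrt\ell-2\ell\le\kappa^2/50 .
$$

So $|\sqrt\mu-\sqrt\Omega|\le1/7$ and $\mu+\Omega=1+O(\kappa^2)$. For small $\kappa$, this forces $\mu\ge1/3$ and $\Omega\le1$.

The compression of $X$ to the $k$-dimensional range of $\Pi+U$ is within $2\sqrt\ell$ of $\Pi+\mu U$ in operator norm. Hence $\lambda_k(X)\ge1/4$. A projection $\widehat\Pi$ onto $k$ leading eigenvectors therefore satisfies $\widehat\Pi\preceq4X$, which gives $\|\widehat\Pi w_1\|\le2\kappa$. Since $\widehat\Pi$ commutes with $X$,

$$
\frac{\zeta}{120}\le|w_1^T(I-X)v_1|\le\|(I-\widehat\Pi)v_1\|+\|\widehat\Pi w_1\|\,\|(I-X)v_1\|\le L(\widehat\Pi)+\kappa^2 .
$$

As $\zeta>\kappa/2$ and $\kappa$ is small, the claim follows. ∎

### Proof of Corollary 3.1

Condition (4) implies $\log p\le n$. Apply Bernstein's inequality to products of Gaussian variables and take a union bound. With probability at least $1-2/p^2$, this gives $|W_{ij}|\le C\sqrt{\Sigma_{ii}\Sigma_{jj}\log p/n}$ for all $i,j$. For large $C_0$ this implies (5), and hence Assumption 3. Apply Theorems 3.1(b) and 3.2. ∎

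### Proof of Theorem 3.3

Let $F(S)$ be the optimal value of (2). For all symmetric $S,S'$,

$$
F(S')\ge F(S)+\langle S'-S,\widehat X(S)\rangle. \tag{16}
$$

It follows that $F$ is Lipschitz and that

$$
\langle S'-S,\widehat X(S')-\widehat X(S)\rangle\ge0. \tag{17}
$$

Suppose that $R_k(\widehat X)\le\eta:=c_1\varepsilon^{3/5}$. We derive a contradiction when $c_1$ is a sufficiently small absolute constant.

Let $q=\lfloor s/4\rfloor$ and $N=\lceil\varepsilon^{-4/5}\rceil$. Then $\eta N^{3/4}\le2c_1$ and $\sqrt k\,\eta\le c_1$. Take flat vectors $v_0,h,f_1,\dots,f_N$ on disjoint sets of size $q$, and a coordinate projection $D$ onto $k-2$ further coordinates. For orthonormal $v,x$ in the span of the flat vectors and $0\le t\le3$, put

$$
\Sigma_t(v,x)=4(D+vv^T)+t\,xx^T .
$$

If $v$ is a combination of at most three of the flat vectors, this matrix lies in $\mathcal C_{k-1}$, whatever $x$ is. The estimate at this matrix, or at any admissible perturbation of it, then satisfies

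$$
\|(I-\widehat X)v\|\le\eta. \tag{18}
$$

*Step 1: a sparse extra component is used.* Write $\Sigma_0=4(D+v_0v_0^T)$. The matrix $\Sigma_1(v_0,h)$ lies in $\mathcal C_k$, so the estimate there has $h^T\widehat Xh\ge1-\eta$. Two applications of (16) give

$$
F(\Sigma_3(v_0,h))\ge F(\Sigma_1(v_0,h))+2(1-\eta)\ge F(\Sigma_0)+2(1-\eta). \tag{19}
$$

*Step 2: transport.* Let $v(\cdot)$ be a smooth loop based at $v_0$ on the unit sphere of $V_i=\operatorname{span}(v_0,h,f_i)$. Starting from a unit vector orthogonal to $v_0$, let $x(\cdot)$ solve $\dot x=-\langle x,\dot v\rangle v$. Then $v$ and $x$ remain orthonormal. The derivative of $\Sigma_3(v,x)$ is

$$
zv^T+vz^T,\qquad z=4\dot v-3\langle x,\dot v\rangle x ,
$$

where $z\perp v$ and $\|z\|\le4\|\dot v\|$. By (16) and (18), the derivative of $F(\Sigma_3(v,x))$ is almost everywhere at least $2z^T\widehat Xv\ge-8\eta\|\dot v\|$. So $F$ decreases by at most $8\eta$ times the length of the loop.

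The component of $x$ orthogonal to $V_i$ is constant, and the component in $V_i$ undergoes parallel transport on the sphere. By the Gauss–Bonnet theorem, transport around a circle enclosing area $\beta$ rotates the tangent plane $\operatorname{span}(h,f_i)$ by the angle $\beta$. The orientation of the circle determines the direction of rotation. The circle has length $\sqrt{\beta(4\pi-\beta)}\le\sqrt{4\pi\beta}$.

Define

$$
x_i=\sqrt{1-\frac i{2N}}\;h+\frac1{\sqrt{2N}}\sum_{j\le i}f_j\qquad(0\le i\le N).
$$

The vector $x_i$ is obtained from $x_{i-1}$ by a rotation in $\operatorname{span}(h,f_i)$ through an angle at most $\frac\pi2N^{-1/2}$. A loop of length at most $5N^{-1/4}$ produces this rotation. After $N$ loops, $x_0=h$ has become

$$
x=x_N=(h+w)/\sqrt2,\qquad w=N^{-1/2}\textstyle\sum_jf_j ,
$$

and $F$ has decreased by at most $40\eta N^{3/4}\le80c_1$.

Put $\Sigma=\Sigma_3(v_0,x)$ and $X=\widehat X(\Sigma)$. By (16) and (19),

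$$
3x^TXx\ge F(\Sigma)-F(\Sigma_0)\ge2-82c_1 .
$$

Let $\bar x=(h-w)/\sqrt2$. The trace constraint and (3) give $x^TXx+\bar x^TX\bar x\le1+\sqrt k\,\eta\le1+c_1$. For small $c_1$,

$$
h^TXw=\tfrac12\big(x^TXx-\bar x^TX\bar x\big)\ge\frac{2-82c_1}3-\frac{1+c_1}2\ge\frac18. \tag{20}
$$

*Step 3: perturbation.* Let $\phi=\arcsin(24\eta)$. Let $O$ be the rotation of $\operatorname{span}(v_0,h)$ that takes $v_0$ to $v'=v_0\cos\phi+h\sin\phi$. Put

$$
\Sigma'=O\Sigma O^T\in\mathcal C_{k-1},\qquad W=\omega(v'w^T+wv'^T),\qquad\omega=\tfrac12\lambda q\sqrt N\ge\frac{\varepsilon^{3/5}}{16}.
$$

Then $\|W\|_\infty\le\lambda/2$. Let $X'=\widehat X(\Sigma'+W)$.

By Taylor expansion, $\Sigma'-\Sigma=\phi(zv_0^T+v_0z^T)+\Delta$, where $\|z\|\le4$ and $\Delta$ has rank at most three and norm at most $C\phi^2$. We have $\|X'-X\|\le1$, and (18) gives $\|(X'-X)v_0\|\le2\eta+\phi$. Hence $\langle\Sigma'-\Sigma,X'-X\rangle\le C\eta^2$. On the other hand, (18) and (20) give

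$$
\langle W,X'-X\rangle=2\omega\big(w^TX'v'-w^TXv_0\cos\phi-w^TXh\sin\phi\big)\le2\omega(2\eta-3\eta).
$$

By (17), $2\omega\eta\le C\eta^2$, with $C$ independent of $c_1$. Thus $c_1\ge1/(8C)$, which is false for small $c_1$. ∎

### Proof of Theorem 3.4

A *state* is a triple $(J,U,x)$, where $|J|=s$, $U\preceq P_J$ is a projection of rank $k-1$, and $x$ is a unit vector with $Ux=0$. It represents the projection $X=U+xx^T$. Let $K$ consist of $J$ and the indices of $s$ largest entries of $|x|$ outside $J$. Put

$$
a=\|x_{K^c}\|,\qquad m=\|x_{K^c}\|_1 .
$$

We use the following observation twice.

(∗) *If $y\in\operatorname{range}(X)$ is within distance $h$ of an $s$-sparse vector, then $|\langle y,x\rangle|\,a\le h$.*

Indeed, $y=\langle y,x\rangle x$ outside $J$, and deleting any $s$ further entries of $x$ leaves norm at least $a$.

A *chain* is a sequence of states indexed by $0,\dots,\nu$ such that $a_0=0$ and $x_{i+1}\in\operatorname{range}(X_i)$ for $i<\nu$. Its *length* is $\sum_ie_i$, where $e_i=\|X_{i+1}-X_i\|$.

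**Lemma A.1.** *If a chain has length at most $\Lambda$ and $a_\nu\le\Lambda$, then $m_\nu\le40\sqrt s\,a_\nu^{1/3}\Lambda^{2/3}$.*

*Proof.* We use induction on $\nu$. The claim is trivial if $a:=a_\nu=0$, which covers $\nu=0$. Otherwise let $i_0<\nu$ be the last index with $a_{i_0}\le a/8$. By induction,

$$
m_{i_0}\le20\sqrt s\,a^{1/3}\Lambda^{2/3}.
$$

Put $h=a^{4/3}\Lambda^{-1/3}\le\Lambda$. Mark the index $i_0+1$. Thereafter, mark an index whenever the length accumulated since the last mark exceeds $h$. There are at most $1+\Lambda/h$ marks. Let $K^*$ be the union of $K_{i_0}$ and the sets $K_j$ at marked indices. Then $|K^*|\le6s\Lambda/h$.

Fix $i_0<i<\nu$. Write $x_{i+1}=\alpha x_i+\beta u$, where $u\in\operatorname{range}(U_i)$ is a unit vector and $\alpha^2+\beta^2=1$. The unit vector $y=\alpha u-\beta x_i$ is orthogonal to $x_{i+1}$. It is therefore within $e_i$ of the $s$-sparse vector $X_{i+1}y=U_{i+1}y$. By (∗),

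$$
|\beta|\le e_i/a_i\le8e_i/a .
$$

Let $j\le i$ be the latest mark. The vector $X_ju$ is within $h$ of the $s$-sparse vector $u$. By (∗), its norm outside $K_j$ is at most $h$. So $u$ has Euclidean norm at most $2h$ outside $K^*$, and $\ell_1$ norm at most $2h\sqrt s$ there.

Consequently, step $i$ increases the $\ell_1$ norm of $x$ outside $K^*$ by at most $16\sqrt s\,he_i/a$. At index $i_0+1$ this norm is at most $m_{i_0}$, because $x_{i_0+1}$ is a unit vector in $\operatorname{range}(X_{i_0})$. Summing over $i$, and applying Cauchy–Schwarz on $K^*\setminus K_\nu$,

$$
m_\nu\le m_{i_0}+\frac{16\sqrt s\,h\Lambda}a+a\sqrt{\frac{6s\Lambda}h}\le(20+16+\sqrt6)\sqrt s\,a^{1/3}\Lambda^{2/3}.\qquad∎
$$

*The penalty.* Let $\gamma=\varepsilon^{3/5}$. The *cost* of a chain is $\sum_i(\gamma e_i+\gamma^2)$. Let $\mathcal P(X)$ be the least cost among chains that end at $X$ and cost at most $10$. If there is no such chain, set $\mathcal P(X)=\infty$. These chains have at most $10/\gamma^2$ steps and form a finite union of compact sets. So the least cost is attained, and (2) always has a solution.

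Fix $d\in\{k-1,k\}$, $\Sigma\in\mathcal C_d$ and an admissible $W$. Let $X$ be a solution. Let $(J,U,x)$ be the last state of a cheapest chain to $X$, with associated $K,a,m$.

*Step 1: the tail of the solution.* Put $\Lambda=\max(a,\mathcal P(X)/\gamma)\le10/\gamma$ and $\tilde x=P_Kx/\|P_Kx\|$. The state $(J,U,\tilde x)$ is a chain of cost zero. The matrix $xx^T-\tilde x\tilde x^T$ has rank at most two and extreme eigenvalues $\pm a$. Optimality and Lemma A.1 give

$$
\mathcal P(X)\le\langle S,xx^T-\tilde x\tilde x^T\rangle\le4a+\tfrac\lambda2\big(2sa^2+2\sqrt{2s}\,m+m^2\big)\le4a+C\varepsilon\gamma^{-1/3}\Lambda .
$$

Since $\varepsilon\gamma^{-1/3}=\varepsilon^{1/5}\gamma$, the last term is at most $\gamma\Lambda/2\le(\mathcal P(X)+a)/2$ for small $\varepsilon$. Thus $\mathcal P(X)\le9a\le9$ and $\Lambda\le9a/\gamma$. Lemma A.1 now yields

$$
m\le C\sqrt s\,\gamma^{-2/3}a. \tag{21}
$$

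*Step 2: a competitor containing $\Pi$.* Write $\eta=L(X)$. Choose $J_*$ with $|J_*|=s$ and $\Pi\preceq P_{J_*}$.

If $d=k$, put $X'=\Pi$ and $A=X$. Then $\mathcal P(X')=0$.

If $d=k-1$, choose a unit vector $x'\in\operatorname{range}(X)\cap\ker\Pi$, and put $X'=\Pi+x'x'^T$ and $A=X-x'x'^T$. Appending the state $(J_*,\Pi,x')$ gives a chain to $X'$ of cost at most $9+\gamma+\gamma^2\le10$.

In both cases $A\preceq X$ is a projection of rank $d$, and

$$
X-X'=A-\Pi,\qquad\|A-\Pi\|_F^2=2\eta^2,\qquad\mathcal P(X')\le\mathcal P(X)+\sqrt2\,\gamma\eta+\gamma^2 .
$$

The curvature lemma [1, Lemma 3.1] states that $\frac\delta2\|A-\Pi\|_F^2\le\langle\Sigma,\Pi-A\rangle$ for all $A\in\mathcal F^d$. Together with optimality of $X$, it gives

$$
\eta^2\le\tfrac\lambda2\|A-\Pi\|_1+\sqrt2\,\gamma\eta+\gamma^2. \tag{22}
$$

Let $\rho_j$ be the Euclidean norm of column $j$ of $A$. Then $\sum_{j\notin J_*}\rho_j^2\le\langle A,\Pi^\perp\rangle=\eta^2$. Since $A=AX$, we have $\rho_j=\|Ax\|\,|x_j|$ for $j\notin J$. It follows that $\|Ax\|\,a\le\eta$. By (21),

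$$
\rho:=\sum_{j\notin J_*}\rho_j\le\sqrt{2s}\,\eta+\|Ax\|\,m\le C\sqrt s\,\gamma^{-2/3}\eta .
$$

Splitting rows and columns according to $J_*$, and using $|A_{ij}|\le\rho_i\rho_j$, gives

$$
\|A-\Pi\|_1\le\sqrt2\,s\eta+2\sqrt s\,\rho+\rho^2 .
$$

Insert this in (22). Since $\varepsilon\gamma^{-2/3}=\gamma$ and $\varepsilon\gamma^{-4/3}=\varepsilon^{1/5}$,

$$
\eta^2\le C\gamma\eta+C\varepsilon^{1/5}\eta^2+\gamma^2 .
$$

For small $\varepsilon$ this implies $\eta\le C\gamma$.

Finally, $\mathcal P$ is bounded and lower semicontinuous on its compact domain. If it is replaced by its convex envelope, every solution of (2) is a convex combination of solutions for $\mathcal P$. The loss $L$ is convex, so the bound persists. ∎

### Proof of Theorem 4.1

For $i\le d$, Theorem 3.1(a) gives

$$
\|(I-\widehat X_d)^{1/2}\widehat X_i^{1/2}\|_F\le\|(I-\widehat X_d)^{1/2}\Pi\|_F+\|\Pi^\perp\widehat X_i^{1/2}\|_F\le6\varepsilon .
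$$

So $j=d$ passes the check, and $\hat\jmath\ge d$. Let $Y=\widehat X_{\hat\jmath}$. The check with $i=d$ gives

$$
\|(I-Y)^{1/2}\Pi\|_F\le\|(I-Y)^{1/2}\widehat X_d\|_F+\|(I-\widehat X_d)\Pi\|_F\le9\varepsilon .
$$

The check with $i=\hat\jmath$ gives $\operatorname{tr}Y(I-Y)<1/2$. Since $\sum_{i\le\hat\jmath+1}(1-\lambda_i(Y))\ge1$, this forces $\lambda_{\hat\jmath+1}(Y)\le1/2$. Hence $I-\widehat\Pi\preceq2(I-Y)$, and $L(\widehat\Pi)\le9\sqrt2\,\varepsilon\le13\varepsilon$. ∎

### Proof of Corollary 4.1

The preceding theorems give everything except the lower bound over all estimators. Take flat vectors $f,f'$ on disjoint sets of size $q=\lfloor s/4\rfloor$, and a coordinate projection $D$ onto $k-1$ other coordinates. Let $\phi=\frac12\arcsin(q\lambda)$ and $v_\pm=f\cos\phi\pm f'\sin\phi$. The matrices $\Sigma_\pm=D+v_\pm v_\pm^T$ lie in $\mathcal C_k$, and their midpoint is an admissible input for both.

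Suppose that the estimate $X$ at the midpoint has loss at most $\eta\le\varepsilon$ for both matrices. By (3),

$$
\|Xf'\|\le\sin\phi+(\sqrt k\,\eta)^{1/2}\le1/2 .
$$

Therefore $2\eta\ge\|(I-X)(v_+-v_-)\|\ge\sin\phi\ge\varepsilon/16$. ∎
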